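\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathcal B}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\gate}{\operatorname{gate}}
\newcommand{\ramp}{\operatorname{ramp}}
\newcommand{\sign}{\operatorname{sign}}

\title{On the parametric complexity of Fourier neural operators\\ at finite and infinite resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the accuracy of Fourier neural operators (FNOs) with ReLU activation depends on the number $W$ of non-zero parameters and on the resolution $N$ of the grid. For Lipschitz functionals on a ball of $C^s(\T^d)$, and with no restriction on the weights, the worst-case error has exact order $\min\{W,N^d,\log(W\log N)\}^{-s/d}$. This raises the resolution in the lower bound of Lanthaler and Stuart from exponential to doubly exponential, and shows that it cannot be raised further. For undiscretized FNOs on the circle, we bound the VC dimension on band-limited inputs. At fixed depth, these networks need exponentially many parameters, although polynomially many suffice on a fine grid. The proofs build on the analysis of group convolutional networks by Sepliarskaia, Langer and Schmidt-Hieber.
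\end{abstract}

\section{Introduction}

Fourier neural operators (FNOs) are among the most widely used architectures for learning maps between function spaces \citep{li}. Their weights are attached to Fourier modes and not to grid points, so the number of parameters does not change when the grid is refined. They are universal approximators \citep{klm}, even if very few modes are kept \citep{lls}.

Universality says nothing about cost. \citet{ls} showed that operators of which only finite smoothness is known can require networks of size exponential in a power of the inverse accuracy. They call this the curse of parametric complexity. The FNO falls outside their general theorem, and for it they obtain an alternative: either the number of parameters or the resolution of the grid must be exponentially large. \citet{lanthaler} proved exponential lower bounds on the number of bits for every architecture, and on the number of FNO parameters under a bound on the weights. In the other direction, non-standard activations or connectivity give algebraic parameter counts \citep{ssz}.

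This leaves the parametric complexity of the standard FNO with real weights undetermined. The alternative gives no bound on the number of parameters once the grid is fine. It does not say at what rate resolution can be exchanged for parameters, or whether it can be exchanged at all. It also does not apply to the undiscretized operator.

We approach the problem by viewing the FNO as a group convolutional neural network (GCNN) on the torus. \citet{sls} found that the Vapnik--Chervonenkis (VC) dimension of a GCNN grows like the logarithm of the resolution. For their upper bound, they count sign patterns layer by layer. For their lower bound, the inputs list all labelings along the group, an indicator network selects one position, and pooling reads it out. We show that an FNO can generate such a list by itself, whatever its input. The two arguments then give matching bounds on the approximation error for every size and every resolution.

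VC bounds have been used to limit the approximation power of ordinary networks \citep{yar17}, but on a continuous group the VC dimension can be infinite \citep{ps}. Finiteness is known for feedforward networks that are definable in an o-minimal structure \citep{kratsios}. For the undiscretized FNO we need a quantitative bound that allows integration. We prove one on the circle, for band-limited inputs. To our knowledge, it yields the first exponential lower bound for undiscretized FNOs with unrestricted weights.

\section{FNOs}

\subsection{Function space concepts}

Let $\T^d=(\R/\Z)^d$, represented by $[0,1)^d$. Fix $s=m+\alpha$ with an integer $m\ge0$ and $0<\alpha\le1$. The H\"older ball $\B$ consists of all $u:\T^d\to\R$ whose partial derivatives up to order $m$ are bounded by one, and whose derivatives of order $m$ are $\alpha$-H\"older with constant one. It is a compact, convex and translation invariant subset of $C(\T^d)$. Our targets are the functionals
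\[
\Lip:=\big\{F:\B\to\R \;\big|\; F(0)=0,\ |F(u)-F(u')|\le\|u-u'\|_\infty\big\},
\]
and errors are measured in the norm $\|F\|_\B:=\sup_{u\in\B}|F(u)|$. The constants $c,C>0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $s$ and $d$, and may change between occurrences.

For an integer $\nu\ge1$ we write $n:=\nu^d$ and $\delta:=\nu^{-s}$. Fix a smooth $\psi\ge0$ with maximum one and compact support in $(0,1)^d$. Let $\psi_1,\dots,\psi_n$ be its rescaled copies on the $n$ cubes of side $1/\nu$. The following facts are standard.

\begin{lemma}\label{facts}
(i) $\B$ contains a $\delta$-net with at most $e^{Cn}$ elements.

(ii) Let $N\ge\nu$ and $Y:=\{\lfloor jN/\nu\rfloor/N: 0\le j<\nu\}^d$. For all $u,u'\in\B$,
\[
\|u-u'\|_\infty\le C_1\Big(\max_{y\in Y}|u(y)-u'(y)|+\delta\Big),\qquad C_1=C_1(s,d).
\]

(iii) There is $\kappa=\kappa(s,d)>0$ such that $u_z:=\kappa\delta\sum_iz_i\psi_i$ lies in $\B$ for all $z\in[-1,1]^n$.
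\end{lemma}

\subsection{FNO architecture}

For a finite \emph{resolution} $N$, let $G_N:=(N^{-1}\Z/\Z)^d$, and let $G_\infty:=\T^d$. Denote the uniform probability measure on $G_N$ by $\mu_N$, and put
\[
e_k(x):=e^{2\pi ik\cdot x},\qquad \widehat v(k):=\int v\,\overline{e_k}\,d\mu_N .
\]
An FNO at resolution $N$ starts from $v_0(x)=(u(x),x)$ and computes, for $\ell=1,\dots,L$,
\begin{equation}\label{layer}
v_\ell(x)=\sigma\Big(A_\ell v_{\ell-1}(x)+\operatorname{Re}\sum_{\|k\|_\infty\le K}\big(P_{\ell,k}\,\widehat v_{\ell-1}(k)+b_{\ell,k}\big)e_k(x)\Big).
\end{equation}
Its output is $\Phi(u):=q^\top v_L(0)$. Here $\sigma(t)=\max\{t,0\}$ acts on each channel, the matrices $A_\ell$ and the vector $q$ are real, and the matrices $P_{\ell,k}$ and vectors $b_{\ell,k}$ are complex.

We call $L$ the \emph{depth}, $K\ge1$ the \emph{cutoff}, and the largest number $w$ of channels in $v_1,\dots,v_L$ the \emph{width}. As in \citet{ls}, the \emph{size} is the number of non-zero parameters. The \emph{total} number of parameters also counts the zeros, and is $O(Lw^2K^d)$.

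Pointwise lifting and projection networks are layers with $P_{\ell,k}=0$. A readout by averaging takes one more layer. These variants change the size by at most a constant factor.

\subsection{FNOs as a specific case of GCNNs}

The grid $G_N$ is a subgroup of $\T^d$ with $N^d$ elements. The terms of \eqref{layer} containing $P_{\ell,k}$ form a group convolution whose kernel is expanded in the basis $e_k$. If $v_0=u$ and $b_{\ell,k}=0$ for $k\neq0$, the layers commute with translations, and we call the FNO \emph{equivariant}. For finite $N$, these are GCNN layers in the sense of \citet{sls}. A general FNO can also use its position.

\section{Parametric complexity of FNOs}

\begin{definition}[Worst-case error]
For $W\ge3$ and $3\le N\le\infty$, let
\[
E(W,N):=\sup_{F\in\Lip}\ \inf_\Phi\|F-\Phi\|_\B,
\]
where $\Phi$ ranges over all FNOs of size at most $W$ at resolution $N$.
\end{definition}

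There are three obstructions to a small error. Each is witnessed by one functional that does not depend on $W$ or $N$.

\begin{theorem}[Lower bound]\label{lower}
There are $F_1,F_2,F_3\in\Lip$ such that, for all $W\ge3$ and $3\le N\le\infty$, every FNO $\Phi$ of size at most $W$ at resolution $N$ satisfies
\[
\|F_1-\Phi\|_\B\ge c\big(\log(W\log N)\big)^{-s/d},\qquad
\|F_2-\Phi\|_\B\ge cW^{-s/d},\qquad
\|F_3-\Phi\|_\B\ge cN^{-s}.
\]
The last two bounds hold for every continuous activation function.
\end{theorem}

In particular, approximating $F_1$ to a small accuracy $\epsilon$ requires
\begin{equation}\label{curse}
W\log N\ge\exp\big(c\,\epsilon^{-d/s}\big).
\end{equation}
Theorem 2.27 of \citet{ls} covers general compact sets and differentiable functionals. For our ball with integer $s$, it gives $\max\{W,N\}\ge\exp(c\epsilon^{-\gamma})$ for any $\gamma<d/(s+2d)$. For Lipschitz functionals, \eqref{curse} replaces $N$ by $\log N$ and raises the exponent to $d/s$. The next theorem shows that there are no other obstructions.

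\begin{theorem}[Upper bound]\label{upper}
For all $W\ge3$ and $3\le N\le\infty$,
\[
E(W,N)\le C\min\big\{W,\ N^d,\ \log(W\log N)\big\}^{-s/d}.
\]
\end{theorem}

Together, the two theorems give
\begin{equation}\label{sharp}
E(W,N)\asymp\min\big\{W,\ N^d,\ \log W+\log\log N\big\}^{-s/d}.
\end{equation}
Thus the least size that reaches accuracy $\epsilon$ at some resolution has order $\epsilon^{-d/s}$, and no continuous activation does better. The weights in the upper bound depend on $N$ and can have exponentially many digits, in agreement with \citet{lanthaler}.

At $N=\infty$, our construction uses a bias of very high frequency. This costs little in size, but much in the total number of parameters. To bound the total number from below, we need a VC bound that does not involve $N$. Put $\sign(t)=1$ for $t>0$ and $\sign(t)=-1$ otherwise. A \emph{sign pattern} on inputs $u_1,\dots,u_J$ is a vector $(\sign\Phi(u_j))_{j\le J}$. The VC dimension of a class is the largest $J$ for which all $2^J$ patterns occur on some $J$ inputs.

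\begin{theorem}[Infinite resolution]\label{vc}
Let $d=1$ and $N=\infty$. On real trigonometric polynomials of degree at most $K$, the FNOs of depth $L$, width at most $w$ and cutoff $K$ have VC dimension at most $(2wK)^{CL}$.
\end{theorem}

\begin{corollary}\label{exact}
Let $N=\infty$. Assume that $d=1$, or consider equivariant FNOs in any dimension. There is $F_4\in\Lip$ such that, for all small $\epsilon$, every such FNO with $\|F_4-\Phi\|_\B\le\epsilon$ satisfies
\[
L\log(wK/\epsilon)\ge c\,\epsilon^{-1/s}.
\]
\end{corollary}

At fixed depth this is sharp on the circle, and it separates the FNO from its discretizations.

\begin{corollary}\label{separation}
Let $d=1$. There is $L_0$ such that the following holds for each fixed $L\ge L_0$. At $N=\infty$, the total number of parameters that FNOs of depth at most $L$ need to approximate every $F\in\Lip$ within $\epsilon$ is $\exp(\Theta(\epsilon^{-1/s}))$. At every sufficiently large finite resolution, it is polynomial in $1/\epsilon$.
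\end{corollary}

The next three sections outline the arguments. Complete proofs are in the supplementary material.

\section{Proof sketch of Theorem~\ref{lower}}

The first bound comes from the layerwise count of \citet{bmm}, in the form given to it for GCNNs by \citet{sls}. The grid multiplies the number of ReLU units by $N^d$ but adds no parameters. We also have to count the possible positions of the non-zero parameters.

\begin{lemma}\label{patterns}
For $3\le N<\infty$, the FNOs of size at most $W$ at resolution $N$ produce at most $(CWN^dJ)^{CW^2}$ sign patterns on any $J$ inputs.
\end{lemma}

At each scale, some pattern on the $2^n$ inputs $u_z$, $z\in\{\pm1\}^n$, is therefore missed by all networks for which $W\log N$ is small. One functional can carry a missed pattern from every scale. Fix an integer $\nu_1\ge2$ with $\nu_1^{-s}\le1/4$, and put $\nu_j:=\nu_1^j$ and $\delta_j:=\nu_j^{-s}$.

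\begin{lemma}\label{hard}
Let $\kappa>0$. For $j\ge1$, let $U_j\subset\B$ be a finite set whose elements have norms in $[\kappa\delta_j/2,\kappa\delta_j]$ and mutual distances at least $\kappa\delta_j$. For every choice of signs, some $F\in\Lip$ equals $\pm\kappa\delta_j/8$ with these signs on every $U_j$.
\end{lemma}

The second bound is topological. Two halves of the torus interact only through the at most $W$ Fourier coefficients that the network uses. If each half carries more degrees of freedom than this, the network cannot test whether the halves agree. The argument combines cutting and pasting of inputs, as in communication complexity over the reals \citep{abelson}, with the Borsuk--Ulam theorem. The latter was used for nonlinear widths by \citet{dhm}, and for networks with one pooling step by \citet{wagstaff}.

\begin{lemma}\label{borsuk}
Let $F_2(u):=\frac12\|u-u(\cdot+(\frac12,0,\dots,0))\|_\infty$. For every continuous activation and every $N\le\infty$, an FNO of size at most $W$ has $\|F_2-\Phi\|_\B\ge cW^{-s/d}$.
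\end{lemma}

The third bound holds because the network sees its input only on the grid.

\section{Proof sketch of Theorem~\ref{upper}}

We describe networks as programs. For finite $N$, a \emph{register} is a real function on $G_N$. Initially one register holds $u$. An \emph{instruction} overwrites a register with one of the following:
\begin{enumerate}
\item[(I1)] $f$ or $\sigma(f)$, where $f$ is a linear combination of registers plus a real trigonometric polynomial with frequencies $\|k\|_\infty\le1$;
\item[(I2)] the constant $\sum_{y\in G_N}v(y)$, for a register $v$;
\item[(I3)] the function $x\mapsto\sum_{y\in G_N}v(y)\sin2\pi(x_1-y_1)$, for a register $v$.
\end{enumerate}
The output is the value of a register at $0$. If $v$ is stored in the two channels $\sigma(v)$ and $\sigma(-v)$, every instruction is a layer \eqref{layer} with $K=1$. For instance, (I3) equals $\operatorname{Re}(-iN^d\,\widehat v(k)e_k)$ with $k=(1,0,\dots,0)$. Unless stated otherwise, programs have $O(1)$ registers. A program with $t$ instructions is then an FNO with $O(t)$ parameters in total.

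The main step reads an arbitrary table by an indicator network followed by pooling, as in Lemma 5.4 of \citet{sls}. There the candidates are supplied by the input. Here they form an arithmetic progression along the grid, whose step depends on the address. The table is stored in one bias by the Chinese remainder theorem, a device due to \citet{godel}.

\begin{lemma}\label{lookup}
Let $\mathcal A\subset\{1,\dots,a_*\}$ have $J\ge1$ elements, let $T:\mathcal A\to[-1,1]$, and let $0<\eta\le1$. If $N$ is finite and $\log N\ge CJ^3\log(2a_*/\eta)$, there is a program with $O(1)$ instructions that maps constant registers to constant registers and maps each $a\in\mathcal A$ to a value within $\eta$ of $T(a)$.
\end{lemma}

The address is obtained by rounding $n$ samples of $u$. A continuous rounding must fail near its thresholds. Following the idea of shifted partitions \citep{kolmogorov,yar21}, we use $n+1$ roundings, of which at least one works for all samples. Pooling lets us evaluate each of them with $O(1)$ instructions, which keeps the size linear in $n$.

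\begin{lemma}\label{programs}
Let $F\in\Lip$, $\nu\ge1$ and $N<\infty$. Error at most $C\delta$ is achieved

(i) by a program with $O(n)$ instructions, if $\log\log N\ge Cn$;

(ii) by a program with at most $e^{Cn}$ instructions, if $N\ge\nu$.
\end{lemma}

At infinite resolution, a bias of frequency $N$ marks the grid.

\begin{lemma}\label{simulation}
A program with $t$ instructions at finite resolution $N$ can be approximated arbitrarily well in $\|\cdot\|_\B$ by FNOs at infinite resolution with size $O(t)$ and cutoff $N$.
\end{lemma}

Theorem~\ref{upper} follows by choosing the better of the two programs.

\section{Proof sketch of Theorem~\ref{vc}}

On the circle, with a band-limited input, each channel is piecewise a linear function plus a trigonometric polynomial. Its Fourier coefficients are elementary functions of the breakpoints. We therefore treat the breakpoints as additional unknowns.

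An \emph{arctan polynomial} in $\zeta_1,\dots,\zeta_V$ is a real polynomial in the $\zeta_i$, the $(1+\zeta_i^2)^{-1}$ and the $\arctan\zeta_i$. Call $f:\R^p\to\R$ \emph{$V$-describable} if its graph is a coordinate projection of the zero set of an arctan polynomial of degree at most $V$ in at most $V$ variables.

\begin{lemma}\label{describe}
In the setting of Theorem~\ref{vc}, let $\theta\in\R^p$ collect all real parameters of the architecture. For every input $u$, the function $\theta\mapsto\Phi_\theta(u)$ is locally Lipschitz and $(2wK)^{CL}$-describable.
\end{lemma}

\citet{km} derived VC bounds from the theorem of \citet{khovanskii}, together with the reduction of \citet{warren} to at most $p$ equations at a time. We need a version of this for non-smooth functions that are given by projections.

\begin{lemma}\label{count}
Any $J$ locally Lipschitz, $V$-describable functions on $\R^p$ have at most $(2J+1)^p\exp(V^C)$ sign patterns.
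\end{lemma}

Comparing this bound with $2^J$ proves Theorem~\ref{vc}.

\section{Conclusion}

Formula \eqref{sharp} determines the worst-case error of ReLU FNOs on Lipschitz functionals for every size, resolution and dimension. The curse of parametric complexity is a condition on the product $W\log N$. The logarithm of the resolution, which appears in the VC dimension of GCNNs, thus also governs approximation.

For undiscretized FNOs with all parameters counted, our answer is partial. The curse holds at bounded depth on the circle, and for equivariant networks in every dimension. Corollary~\ref{exact} does not exclude polynomially many parameters at depth of order $\epsilon^{-1/s}/\log(1/\epsilon)$ or more. It also does not cover position-dependent networks for $d\ge2$.

\appendix
\section{Supplementary material}

\subsection{Proof of Theorem~\ref{lower}}

\begin{proof}[Proof of Lemma~\ref{facts}]
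Part (i) is the entropy bound of \citet{kt}. Part (iii) follows by scaling, since the bumps have disjoint supports at mutual distance at least $c/\nu$.

For (ii), extend everything periodically to $\R^d$. In each coordinate, consecutive nodes have distance between $1/(2\nu)$ and $2/\nu$. Given $x$, take $m+1$ consecutive nodes next to $x_l$ in each coordinate $l$. At the resulting $(m+1)^d$ points, $u-u'$ differs by $O(\delta)$ from its Taylor polynomial of degree $m$ at $x$. Tensor product Lagrange interpolation writes the value of this polynomial at $x$ as a combination of its values at these points, with coefficients $O(1)$.
\end{proof}

We use Lemma 1 of \citet{bmm}: $M$ polynomials of degree at most $t\ge1$ in $p\le M$ real variables have at most $2(2eMt/p)^p$ sign patterns. Repeating polynomials if necessary, we get the bound $2(2eMt)^p$ for all $M\ge1$.

\begin{proof}[Proof of Lemma~\ref{patterns}]
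A hidden channel without a non-zero incoming parameter vanishes and can be deleted. At most $W$ hidden channels remain. If a layer becomes empty, $\Phi$ is constant, which accounts for two patterns. Otherwise $L\le W$.

The output involves only values on $G_N$, so frequencies matter only modulo $N$. The position of a non-zero parameter is given by its type, layer, row, column and frequency modulo $N$. Hence there are at most $W(CW^3N^d)^W$ choices for the depth and the list of positions.

Fix one choice. It leaves at most $2W$ real variables. Consider a set of parameters on which the signs of all pre-activations before layer $\ell$ are fixed, for all grid points and all $J$ inputs. On this set, the at most $WN^dJ$ pre-activations of layer $\ell$ are fixed polynomials of degree at most $\ell$. Their signs split the set into at most $2(2eWN^dJ(W+1))^{2W}$ parts. The same bound applies to the $J$ outputs, which have degree at most $L+1$. Multiplying over these at most $W+1$ steps and summing over the choices proves the lemma.
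\end{proof}

\begin{proof}[Proof of Lemma~\ref{hard}]
Prescribe the stated values and $F(0)=0$. Within $U_j$, the values differ by at most $\kappa\delta_j/4$. An element of $U_j$ has distance at least $\kappa\delta_j/4$ from $0$ and from every element of a later $U_{j'}$, and the corresponding values also differ by at most $\kappa\delta_j/4$. The prescribed function is therefore $1$-Lipschitz on its domain $U$. It extends to $\B$ by $u\mapsto\inf_{u'\in U}(F(u')+\|u-u'\|_\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{borsuk}]
Clearly $F_2\in\Lip$. Let $\nu$ be the least even integer with $n/2>4W$, so that $n\le CW$. Put $H:=\{x\in[0,1)^d:x_1<1/2\}$. For $z,z'\in[-1,1]^{n/2}$, let $u_{z,z'}$ be the function of Lemma~\ref{facts}(iii) with coefficients $z$ on the cubes in $H$ and $z'$ on their translates by $(\frac12,0,\dots,0)$.

Run the network on $u_{z,z}$. For each non-zero entry of a matrix $P_{\ell,k}$, say in column $j$, record
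\[
\int_Hv_{\ell-1,j}\,\overline{e_k}\,d\mu_N\qquad\text{and}\qquad\int_{H^c}v_{\ell-1,j}\,\overline{e_k}\,d\mu_N .
\]
This defines a continuous map from the boundary of $[-1,1]^{n/2}$, a sphere of dimension at least $4W$, to $\R^{4W}$. By the Borsuk--Ulam theorem, some $z$ with $\|z\|_\infty=1$ has the same record as $-z$.

We claim that, for the input $u_{z,-z}$, every $v_\ell$ agrees on $H$ with its counterpart for $u_{z,z}$, and on $H^c$ with its counterpart for $u_{-z,-z}$. This holds for $\ell=0$. If it holds for $\ell-1$, each Fourier coefficient used in layer $\ell$ is the same for all three inputs, because the records agree. The remaining operations are pointwise, so it holds for $\ell$.

Since $0\in H$, we obtain $\Phi(u_{z,-z})=\Phi(u_{z,z})$. But $F_2(u_{z,z})=0$ and $F_2(u_{z,-z})=\kappa\delta$. The error is at least $\kappa\delta/2\ge cW^{-s/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
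Let $n_j:=\nu_j^d$ and $R_j:=2^{n_j/4}$. Let $U_j$ consist of the $2^{n_j}$ functions $u_z$ at scale $\nu_j$ with $z\in\{\pm1\}^{n_j}$. If $W\log N\le R_j$, then $W\le R_j$ and $N\le e^{R_j}$. By Lemma~\ref{patterns}, all such networks together produce at most $\exp(CR_j^2(R_j+n_j))$ patterns on $U_j$. For $j\ge j_0(s,d)$ this is less than $2^{|U_j|}$. Choose a missing pattern for each $j\ge j_0$, and let $F_1$ be given by Lemma~\ref{hard}.

Given $W$ and a finite $N$, let $j\ge j_0$ be least with $R_j\ge W\log N$. Then $n_j\le C\log(W\log N)$. The network has the wrong sign somewhere on $U_j$, so its error is at least $\kappa n_j^{-s/d}/8$. This is the first bound. The second is Lemma~\ref{borsuk}.

For the third, let $F_3(u):=\|u\|_\infty$, $\nu=N$ and $z=(1,\dots,1)$. Then $u_z$ vanishes on $G_N$, so $\Phi(u_z)=\Phi(0)$, whereas $F_3(u_z)=\kappa N^{-s}$. For $N=\infty$, the first and third bounds are trivial.
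\end{proof}

\subsection{Proof of Theorem~\ref{upper}}

Every register is bounded uniformly over $u\in\B$. We write $\Lambda$ for a sufficiently large number, which may depend on the preceding instructions and on $N$, but not on $u$. Define
\[
\ramp(t):=\sigma(t)-\sigma(t-1),\qquad
\gate(v,g):=\sigma\big(v-\Lambda(1-g)\big)-\sigma\big(-v-\Lambda(1-g)\big).
\]
For $0\le g\le1$, the gate is $1$-Lipschitz in $v$ and satisfies $|\gate(v,g)|\le|v|$. It equals $v$ if $g=1$, and it equals $0$ if $g=0$ and $|v|\le\Lambda$. On $G_N$, the indicator of a point $y$ is
\[
\mathbf 1_y(x)=\sigma\Big(1-\Lambda\sum_{l=1}^d\big(1-\cos2\pi(x_l-y_l)\big)\Big).
\]
Each of these takes $O(1)$ instructions. So do an absolute value, a maximum of two registers, and the evaluation $v(y)=\sum_x\gate(v,\mathbf 1_y)(x)$.

\begin{proof}[Proof of Lemma~\ref{lookup}]
Let $B:=\lceil3/\eta\rceil$, and choose $t_a\in\{0,\dots,B\}$ with $|2t_a/B-1-T(a)|\le1/B$. With products over $\mathcal A$, put
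\[
\Delta:=2B\prod_{a<a'}(a'-a),\qquad p_a:=1+a\Delta,\qquad M:=\prod_ap_a .
\]
A prime dividing both $p_a$ and $p_{a'}$, where $a<a'$, divides $(a'-a)\Delta$. It then divides $\Delta$, which is impossible. So the $p_a$ are pairwise coprime, and there is an integer $0\le\vartheta<M$ with $\vartheta\equiv t_a\pmod{p_a}$ for all $a$. Since $\log M\le CJ^3\log(2a_*/\eta)$, the hypothesis ensures $N\ge5M^3$.

The function $h(t):=\sigma(t)-2\sigma(t-B)+\sigma(t-2B)$ is $1$-Lipschitz, equals $t$ on $[0,B]$, and vanishes outside $(0,2B)$. As $p_a>2B$, it vanishes on $t_a+p_a\Z$ except possibly at $t_a$. Moreover, $t_a=\vartheta-jp_a$ for an integer $0\le j\le M$. Hence
\begin{equation}\label{select}
\sum_{|j|\le M}h(\vartheta-jp_a)=t_a .
\end{equation}

It remains to compute this sum approximately. Write the first coordinate of a grid point as $j/N$ modulo one, with $-N/2<j\le N/2$. From the register $a$, compute $p=1+a\Delta$. Apply (I3) to $\gate(p,\mathbf 1_0)$ and multiply by $N/(2\pi)$. The result is $p\,\xi_j$, where
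\[
\xi_j:=\frac N{2\pi}\sin\frac{2\pi j}N,\qquad|\xi_j-j|\le\frac{7|j|^3}{N^2}.
\]
On the grid, $g:=\ramp(1+\Lambda(\cos2\pi x_1-\cos(2\pi M/N)))$ is the indicator of $|j|\le M$. Gate $h(\vartheta-p\xi_j)$ by $g$, apply (I2), and divide by $N^{d-1}$. This gives the constant $S=\sum_{|j|\le M}h(\vartheta-p\xi_j)$. For $a\in\mathcal A$, \eqref{select} yields
\[
|S-t_a|\le(2M+1)\,M\,\frac{7M^3}{N^2}\le1 .
\]
The output $2S/B-1$ is within $3/B\le\eta$ of $T(a)$.
\end{proof}

The next lemma is a standard bit extraction.

\begin{lemma}\label{round}
Let $b\ge1$ be an integer and $z$ a register with values in $[0,2^b]$. With $O(b)$ instructions one can compute $\tau=\operatorname{dist}(z,2\Z)$ and registers $r_0,r_1$ with the following properties. Where $\tau\le3/4$, $r_0$ is the even integer nearest to $z$. Where $\tau\ge1/4$, $r_1$ is the odd integer nearest to $z$.
\end{lemma}

\begin{proof}
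The map $t\mapsto2^l-|t-2^l|$ sends $[0,2^{l+1}]$ to $[0,2^l]$ and preserves the distance to $2\Z$. Applying it for $l=b-1,\dots,0$ gives $\tau$.

Let $t\in[0,2^b)$ have fractional part at most $7/8$. For $l=b-1,\dots,0$, compute $\chi_l=\ramp(8(t-2^l)+1)$ and replace $t$ by $t-2^l\chi_l$. The $\chi_l$ are the binary digits of the original integer part, which is thus equal to $\varphi(t):=\sum_l2^l\chi_l$. Take $r_0:=2\varphi((z+1)/2)$ and $r_1:=2\varphi(z/2)+1$. Under the respective conditions on $\tau$, the argument of $\varphi$ has fractional part in $[1/8,7/8]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{programs}]
In both cases $N\ge\nu$. Let $y_1,\dots,y_n\in G_N$ be the points of Lemma~\ref{facts}(ii).

(i) Put $z_u:=(u+1)/\delta$, $b:=\lceil\log_2(2/\delta)\rceil$ and $D:=2^b+2$.

\emph{The table.} Let $Q$ be the set of $\omega\in\{0,\dots,D-1\}^n$ for which some $u\in\B$ satisfies $|z_u(y_i)-\omega_i|\le1$ for all $i$. Fix one such function $u^\omega$ for each $\omega\in Q$. If $u'$ is a point of the net of Lemma~\ref{facts}(i) within $\delta$ of $u^\omega$, then $|z_{u'}(y_i)-\omega_i|\le2$ for all $i$. Hence $|Q|\le5^ne^{Cn}$. Define
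\[
a(\omega):=1+\sum_{i=1}^nD^{i-1}\omega_i\le D^n,\qquad T(a(\omega)):=F(u^\omega).
\]
If $\log\log N\ge Cn$, then Lemma~\ref{lookup} applies to this table with $\eta=\delta$.

\emph{Preparation.} Apply Lemma~\ref{round} to $z_u$. Then compute the indicator of $Y$ and
\[
V_0:=\sum_{i=1}^nD^{i-1}\gate(r_0,\mathbf 1_{y_i}),\qquad V_1:=\sum_{i=1}^nD^{i-1}\gate(r_1,\mathbf 1_{y_i}).
\]
This takes $O(b+n)=O(n)$ instructions. Both $V_0$ and $V_1$ vanish outside $Y$.

\emph{The roundings.} Let $\gamma:=1/(8n+8)$ and $c_j:=1/4+(4j+2)\gamma$ for $j=0,\dots,n$. The intervals $(c_j-2\gamma,c_j+2\gamma)$ are disjoint subsets of $[1/4,3/4]$. For each $j$, compute $g_j:=\ramp((\tau-c_j)/\gamma)$ and the constants
\[
a_j:=1+\sum_{x\in G_N}\big(\gate(V_0,1-g_j)+\gate(V_1,g_j)\big)(x),\qquad
\beta_j:=\sum_{y\in Y}\sigma\Big(2-\frac{|\tau(y)-c_j|}{\gamma}\Big).
\]
The last sum is one gate by the indicator of $Y$, followed by (I2). Let $T_j$ be the result of the program of Lemma~\ref{lookup} on $a_j$. The output is
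\[
\Phi(u):=\max_{0\le j\le n}\,(T_j-\Lambda\beta_j).
\]
With a running maximum, each $j$ takes $O(1)$ instructions, and the registers can be reused.

\emph{The error.} Suppose that $\beta_j\le1$. Then $|\tau(y_i)-c_j|\ge\gamma$ for every $i$. So either $g_j(y_i)=0$ and $\tau(y_i)\le3/4$, or $g_j(y_i)=1$ and $\tau(y_i)\ge1/4$. In both cases the selected value $\omega_i\in\{r_0(y_i),r_1(y_i)\}$ is an integer in $\{0,\dots,D-1\}$ within one of $z_u(y_i)$. Thus $\omega\in Q$ and $a_j=a(\omega)$. Also $|u-u^\omega|\le2\delta$ on $Y$, and Lemma~\ref{facts}(ii) gives $|T_j-F(u)|\le(3C_1+1)\delta$.

If $\beta_j>1$, then $T_j-\Lambda\beta_j\le-1\le F(u)$ for large $\Lambda$. Hence $\Phi(u)\le F(u)+C\delta$. The $n$ numbers $\tau(y_i)$ miss one of the $n+1$ intervals, so some $\beta_j$ is zero. Hence also $\Phi(u)\ge F(u)-C\delta$.

(ii) Let $u'$ range over the net of Lemma~\ref{facts}(i), and compute
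\[
\Phi(u):=\min_{u'}\Big(F(u')+C_1\max_i|u(y_i)-u'(y_i)|\Big)
\]
with $O(ne^{Cn})$ instructions. By Lemma~\ref{facts}(ii), every term is at least $F(u)-C_1\delta$. The term of a net point within $\delta$ of $u$ is at most $F(u)+(1+C_1)\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{simulation}]
The formulas (I1)--(I3) extend all registers to continuous functions on $\T^d$. As $u$ ranges over $\B$, each register ranges over a compact subset of $C(\T^d)$. Choose $\Lambda$ larger than all their norms plus one.

The function $\phi(x):=\sum_l(1-\cos2\pi Nx_l)$ is non-negative and vanishes exactly on $G_N$. For $0<\rho\le1$, let $U_\rho:=\{\phi\le\rho\}$, with volume $|U_\rho|$. Choose $\rho'>\rho$ with $|U_{\rho'}|\le(1+\rho)|U_\rho|$. The new register $g:=\ramp((\rho'-\phi)/(\rho'-\rho))$ equals one on $U_\rho$ and zero outside $U_{\rho'}$. Creating it costs $O(1)$ non-zero parameters.

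Instructions (I2) and (I3) have the form $\sum_{y\in G_N}v(y)f(y)$, with $f=1$ or $f(y)=\sin2\pi(x_1-y_1)$. Replace them by
\[
\frac{N^d}{|U_\rho|}\int_{\T^d}\gate(v,g)(y)\,f(y)\,dy ,
\]
which takes $O(1)$ layers at infinite resolution. For $\|v\|_\infty\le\Lambda$, this operation is $2N^d$-Lipschitz in $v$, and the complement of $U_\rho$ contributes at most $\rho N^d\Lambda$. The sets $U_\rho$ are invariant under $G_N$ and shrink to $G_N$. So the operation converges to the original one as $\rho\to0$, uniformly in $x$ and for $v$ in the compact sets above. Induction over the instructions shows that all registers converge uniformly over $\B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $n_*$ be the minimum in the statement. If $n_*\le C$, use the zero network, whose error is at most one. Otherwise let $\nu:=\lfloor(cn_*)^{1/d}\rfloor$ with a small $c$. Then $N\ge\nu$, $n\le cW$ and $\delta\le Cn_*^{-s/d}$.

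Let $N$ be finite. If $\log W\ge n_*/2$, the program of Lemma~\ref{programs}(ii) has size at most $W$. Otherwise $\log\log N\ge n_*/2$, so Lemma~\ref{programs}(i) applies and gives size at most $W$. For $N=\infty$, apply Lemma~\ref{programs}(i) at a large finite resolution, and then Lemma~\ref{simulation}.
\end{proof}

\subsection{Proof of Theorem~\ref{vc}}

We use two known results.

The first is the Markov--Luk\'acs theorem \citep[Theorem 1.21.1]{szego}. Let $a<b$. A real polynomial of degree at most $2K$ that is non-negative on $[a,b]$ equals $A(t)^2+(t-a)(b-t)B(t)^2$ for real polynomials with $\deg A\le K$ and $\deg B\le K-1$.

The second is the theorem of \citet{khovanskii}; see \citet[Theorem 3.1]{gv}. A Pfaffian chain of order $r$ and degree $a$ on $\R^V$ is a list of analytic functions $f_1,\dots,f_r$ such that every first partial derivative of $f_j$ is a polynomial of degree at most $a$ in the variables and $f_1,\dots,f_j$. A system of $V$ equations that are polynomials of degree at most $b$ in the variables and the chain has at most
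\[
2^{r(r-1)/2}\,b^V\big(\min\{V,r\}\,a+Vb-V+1\big)^r
\]
non-degenerate solutions. The functions $(1+\zeta_i^2)^{-1}$ and $\arctan\zeta_i$, $i\le V$, form a chain of order $2V$ and degree three.

\begin{proof}[Proof of Lemma~\ref{describe}]
The local Lipschitz property follows from \eqref{layer} by induction. Call a function \emph{simple} if it is a multiple of $x$ plus a real trigonometric polynomial of degree at most $K$. Both components of $v_0$ are simple.

Suppose that all channels of $v_{\ell-1}$ are simple on an interval. Then so is every pre-activation $g$ of layer $\ell$. Its derivative vanishes identically or has at most $2K$ zeros. Hence $4K+1$ cuts make $g$ monotone and of constant weak sign on each piece. Each layer therefore multiplies the number of pieces by at most $6wK$. After adding further cuts, each quarter of $[0,1]$ consists of exactly $M:=(6wK)^L$ intervals of positive length, on which all pre-activations are simple, monotone and of constant weak sign. Values at $x=1$ are understood as left limits.

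Parametrize the quarter with index $j\in\{0,1,2,3\}$ by $x(t)=j/4+\pi^{-1}\arctan t$, $0\le t\le1$. Then
\[
e^{2\pi ix(t)}=i^j\,\frac{(1+it)^2}{1+t^2}.
\]
In particular, if $g$ is simple, then $(1+t^2)^Kg'(x(t))$ is a polynomial in $t$ of degree at most $2K$. Its coefficients are linear in those of $g$.

For each quarter, introduce unknown nodes $0=t_0\le\dots\le t_M=1$. For each piece $[t_i,t_{i+1}]$, each layer and each channel, introduce the coefficients of a simple function $g$, two numbers $\chi$ and $\varsigma$, and the coefficients of polynomials $A$ and $B$ as above. Impose the following conditions.
\begin{enumerate}
\item[(a)] The coefficients of $g$ are those of the pre-activation in \eqref{layer}. For $\ell\ge2$, the channels of $v_{\ell-1}$ are taken here to be the piecewise functions $\chi g$ of the previous layer.
\item[(b)] We have $\chi^2=\chi$, $\varsigma^2=1$ and, as polynomials in $t$,
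\[
\varsigma\,(1+t^2)^Kg'(x(t))=A(t)^2+(t-t_i)(t_{i+1}-t)B(t)^2 .
\]
\item[(c)] We have $(2\chi-1)g(x(t))\ge0$ for $t=t_i$ and for $t=t_{i+1}$.
\item[(d)] The variable $y$ equals the sum over the last layer of $q_j\chi_jg_j(0)$, taken on the first piece of the first quarter.
\end{enumerate}
Write every inequality as an equation, using the square of a new unknown. The Fourier coefficients in (a) are sums of antiderivatives evaluated at the nodes. These antiderivatives are combinations of $x$, $x^2$, $e_k(x)$ and $xe_k(x)$ with $|k|\le2K$. After separating real and imaginary parts, all equations are arctan polynomials of degree $O(K)$, and so is the sum of their squares. There are at most $(2wK)^{CL}$ variables, including $\theta$ and $y$.

For every $\theta$, the partition above and the Markov--Luk\'acs theorem provide a solution with $y=\Phi_\theta(u)$. Conversely, in any solution, (b) makes $g$ monotone on its piece. Then (c) gives $\chi g=\sigma(g)$ on the closed piece, even if the piece is a single point. By (a) and induction over the layers, the functions $\chi g$ are the true channels. So (d) gives $y=\Phi_\theta(u)$.
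\end{proof}

\begin{proof}[Proof of Lemma~\ref{count}]
Let the functions be $f_1,\dots,f_J$, and choose one parameter realizing each pattern. After subtracting a small positive constant from all $f_i$, the patterns at these parameters are unchanged and all values there are non-zero.

Choose $\eta_1,\dots,\eta_J>0$ smaller than the absolute values of all these numbers. A locally Lipschitz image of $\R^p$ in $\R^{p+1}$ is a null set. We may therefore assume that no $\theta$ satisfies $|f_i(\theta)|=\eta_i$ for more than $p$ indices $i$.

For each realized pattern $\varsigma$, the set $C_\varsigma:=\{\theta:\varsigma_if_i(\theta)\ge\eta_i\text{ for all }i\}$ is closed and non-empty. These sets are disjoint. The distance to a closed set is differentiable almost everywhere, and the nearest point is unique wherever it is. So some $\theta_0$ has a unique nearest point $\theta_\varsigma$ in every $C_\varsigma$.

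Let $I$ be the set of constraints that hold with equality at $\theta_\varsigma$. Then $|I|\le p$. Near $\theta_\varsigma$, the set
\[
X:=\{\theta:f_i(\theta)=\varsigma_i\eta_i\text{ for all }i\in I\}
\]
is contained in $C_\varsigma$. Thus $\theta_\varsigma$ is a strict local minimizer of $|\theta-\theta_0|^2$ on $X$. The points $\theta_\varsigma$ are distinct, and there are at most $(2J+1)^p$ sets $X$. It suffices to show that any finite collection of strict local minimizers on one $X$ has at most $\exp(V^C)$ elements.

Fix such a collection. Give each $f_i$, $i\in I$, its own auxiliary variables, and add the squares of the describing equations. Append one more variable, write $\zeta$ for the vector of all variables, and add the square of $|\zeta|^2-R^2$. We obtain an arctan polynomial $P\ge0$ of degree $O(V)$ in $O(V^2)$ variables, whose zero set projects into $X$. For large $R$, every point $\theta_*$ of the collection lifts to a zero $\zeta_*$ of $P$.

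Choose disjoint closed balls $B_*$ centered at the points $\theta_*$, such that $\theta_*$ is the only minimizer of $|\theta-\theta_0|^2$ on $X\cap B_*$. Put
\[
\Omega_*:=\{\zeta:\theta\in B_*,\ |\zeta|\le R+1\},\qquad \Psi(\zeta):=|\theta-\theta_0|^2+\lambda P(\zeta).
\]
At every point of $\partial\Omega_*$, either $P>0$, or $\theta\in X\cap\partial B_*$ and hence $|\theta-\theta_0|>|\theta_*-\theta_0|$. By compactness, $\min_{\partial\Omega_*}\Psi>\Psi(\zeta_*)$ for all large $\lambda$ and all points of the collection. Fix such a $\lambda$. The inequalities persist for $\Psi(\zeta)-a\cdot\zeta$ if the vector $a$ is small. This function therefore has a critical point in the interior of each $\Omega_*$.

By Sard's theorem, we can choose $a$ to be a regular value of $\nabla\Psi$. The critical points are then distinct non-degenerate solutions of $\nabla\Psi=a$. This is a square system of arctan polynomials of degree $O(V)$ in $O(V^2)$ variables. By Khovanskii's theorem, it has at most $\exp(V^C)$ such solutions.
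\end{proof}

\begin{proof}[Proof of Theorem~\ref{vc}]
Let $V=(2wK)^{CL}\ge p$ be given by Lemma~\ref{describe}. If all patterns occur on $J$ inputs, Lemma~\ref{count} gives $2^J\le(2J+1)^V\exp(V^C)$. Hence $J$ is at most a fixed power of $V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{exact}]
If the input of an equivariant FNO depends only on $x_1$, so do all its channels. The network then acts as an FNO on the circle, with the same depth, width and cutoff. We use only such inputs.

For $z\in\{\pm1\}^\nu$, take the one-dimensional function $u_z$ of Lemma~\ref{facts}(iii). It satisfies $|u_z(x)-u_z(x-t)|\le\kappa\delta\min\{2,C\nu|t|\}$. The Fej\'er kernel of order $M$ has mass $O(1/(Mt_0))$ outside $[-t_0,t_0]$. Take $t_0$ to be a small multiple of $1/\nu$. For a large integer $C_2$, the Fej\'er mean $\widetilde u_z$ of order $C_2\nu$ is then within $\kappa\delta/2$ of $u_z$. It is an average of translates of $u_z$, so it lies in $\B$ and has norm at most $\kappa\delta$. The sets $U_j$ of these means at the scales $\nu_j$ satisfy the hypotheses of Lemma~\ref{hard}.

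At scale $\nu=\nu_j$, consider the triples $(L,w,K)$ with $K\ge C_2\nu$ and $(2wK)^L\le e^{c\nu}$. There are at most $e^{3c\nu}$ of them. By Lemmas~\ref{describe} and~\ref{count}, each produces at most $\exp(C\nu e^{Cc\nu})$ patterns on $U_j$. For small $c$ and large $j$, the total is less than $2^{|U_j|}$. Let $F_4$ carry a missing pattern for each large $j$.

Given a small $\epsilon$, let $j$ be largest with $\kappa\delta_j/8>\epsilon$, so that $\nu_j\asymp\epsilon^{-1/s}$. A network with error at most $\epsilon$ produces the missing pattern. Regarding it as a network with cutoff $\max\{K,C_2\nu_j\}$, we obtain $L\log(2w\max\{K,C_2\nu_j\})>c\nu_j$. Since $\log(2C_2\nu_j)\le C\log(1/\epsilon)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{separation}]
The total number of parameters is at least $wK$, so the lower bound follows from Corollary~\ref{exact}.

For the upper bounds, we run the programs of Lemma~\ref{programs} at constant depth, with $\delta\asymp\epsilon$. Independent instructions can share a layer if they have separate registers, and a sum of registers takes one layer. Only Lemma~\ref{round} and the maxima and minima remain sequential.

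The registers $\tau,r_0,r_1$ can be chosen as continuous piecewise linear functions of $z$ with $O(2^b)=O(1/\delta)$ breakpoints. Each is then computed by one hidden layer of that width. Every maximum in the two programs has its value in an interval $[-C,C]$. Such a maximum of numbers $a_j$ is within $\delta$ of
\[
-C+\delta\sum_{l=0}^{\lceil2C/\delta\rceil}\ramp\Big(\delta^{-1}\sum_j\sigma(a_j+C-l\delta)\Big).
\]
Indeed, the $l$-th term is one if $(l+1)\delta\le C+\max_ja_j$, and zero if $l\delta\ge C+\max_ja_j$. Minima are treated in the same way. The error remains $O(\delta)$.

Program (i) now has constant depth, cutoff one and width polynomial in $1/\epsilon$, at every sufficiently large finite resolution. Program (ii), at resolution $\nu$, has constant depth and width at most $e^{C\nu}$. Applying the replacement in the proof of Lemma~\ref{simulation} to all instructions of a layer at once multiplies depth and width by a constant. This gives an FNO at infinite resolution with cutoff $\nu$ and at most $\exp(C\epsilon^{-1/s})$ parameters in total.
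\end{proof}

\end{document}
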